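# Which Games Have a Robust Learning Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize by a linear program the learning equilibrium payoffs of every finite game with stationary private monitoring, and show that each of them is attained by a robust learning equilibrium. If the gain from deviating must vanish uniformly in time, a characterization survives for two players, while existence is undecidable for three.

## 1 INTRODUCTION

Agents who play an unknown game repeatedly need learning algorithms, and strategic agents need a reason to follow them. Brafman & Tennenholtz (2004) therefore defined a *learning equilibrium*: a profile of algorithms from which no agent gains by deviating, whichever game is being played. They showed that existence depends on what the agents observe. Ashlagi, Monderer, & Tennenholtz (2006) formulated the notion for general monitoring devices and initial private information. They also introduced *robust* learning equilibria, which survive finitely many mistakes of the agents and failures of the devices. They exhibited a learning equilibrium that is not robust, and constructed robust ones for first-price auctions.

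That a particular equilibrium is fragile does not tell us whether its payoffs can be obtained in a better way. We ask: *which payoffs can be obtained robustly in a given game, and which are lost by insisting on robustness?*

The difficulty is private monitoring. A deviator may alert some opponents and not others, and may lead different opponents to believe in different states. Earlier characterizations restrict this possibility. With complete information, Lehrer (1989) treats two players, Tomala (1998) treats pure strategies with public signals, and Renault & Tomala (2004) add a mediator; see Renault & Tomala (2011) for a survey. With incomplete information, the closest notion is belief-free equilibrium, characterized for observable actions by Hörner & Lovo (2009) and Hörner, Lovo, & Tomala (2011). Fudenberg & Yamamoto (2010) study ex post equilibria with public signals, and Yamamoto (2014) studies two players with private signals. Most of these papers allow randomization, and several use discounting. We keep the model of Ashlagi et al., in which strategies are pure, signals are deterministic, and a payoff stream is evaluated by the lower limit of its averages.

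Our results come in three parts.

First, we characterize the learning equilibrium payoffs by an explicit linear program. We assume only that there are finitely many states and that signals depend on the state and the current actions. The number of players, their initial information, and who observes what are arbitrary. To the best of our knowledge, no characterization at this level of generality was known even for a single state.

Second, we show that robustness costs nothing. Every solution of the program is attained by algorithms that recover from all finite patterns of mistakes and failures. For a fixed number of players, deciding whether such algorithms exist is NP-complete.

Third, we consider the efficiency requirement raised at the end of Ashlagi et al., that the gain from a deviation should disappear after a limited time. For two players we again obtain a linear program. For three players existence becomes undecidable. Thus the lower limit in the original definition cannot be replaced by a uniform criterion if one wants an effective characterization for all games.

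## 2 LEARNING EQUILIBRIUM WITH STATIONARY MONITORING

### 2.1 The Repeated Game

A game $G$ has players $N=\{1,\dots,n\}$, a finite set of states $\Omega$, finite action sets $X_i$ with product $X$, and payoff functions $u_i:\Omega\times X\to\mathbb R$. A state $\omega$ is fixed once and for all, and player $i$ receives the initial signal $I_i^0(\omega)$. After a stage in which $x\in X$ is played, she privately receives the signal $I_i(\omega,x)$. We call such monitoring *stationary*. The examples and the auction of Ashlagi et al. are of this form. Payoffs are observed only to the extent that the signals reveal them.

A strategy $f_i$ chooses an action as a function of player $i$'s initial signal, past signals, and past actions. Let $\gamma_i^T(\omega,f)$ be her average payoff in the first $T$ stages at state $\omega$ under the profile $f$, and let

$$U_i(\omega,f)=\liminf_{T\to\infty}\gamma_i^T(\omega,f).$$

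The profile $f$ is a *learning equilibrium* if $U_i(\omega,g_i,f_{-i})\le U_i(\omega,f)$ for all $i$, $\omega$, and $g_i$. Its *payoff* is the vector $z\in\mathbb R^{N\times\Omega}$ with $z_i(\omega)=U_i(\omega,f)$.

**Observation 2.1** *When testing the equilibrium condition at $\omega$, we may let the deviator choose each action knowing $\omega$, the entire past, and the others' current actions.*

Indeed, for fixed $\omega$ and $f_{-i}$, such a rule produces one definite sequence of actions. Playing that sequence blindly is a legitimate strategy.

### 2.2 Mistakes and System Failures

Let $\langle g,f\rangle_T$ be the profile in which every player $i$ uses $g_i$ up to stage $T$ and $f_i$ afterwards. The profile $f$ is a *robust* learning equilibrium if $\langle g,f\rangle_T$ is a learning equilibrium for all $g$ and $T$.

A *failure pattern* replaces the monitoring devices by arbitrary, possibly history-dependent, ones for finitely many stages. It does not affect the initial signals. We call $f$ *fully robust* if it is a robust learning equilibrium under every failure pattern. In the terminology of Ashlagi et al., this means that $f$ is $F$-robust for every $F$.

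Without stationarity, robustness can fail for a trivial reason.

**Example 2.2** *A single player earns 1 when her action matches an unknown state in $\{0,1\}$, and 0 otherwise. She is told the state if her first action is 0, and otherwise is never told anything. A learning equilibrium exists, but none survives a mistake at stage 1.*

### 2.3 What the Players Can Learn

We define partitions $P_i^k$ of $\Omega$ recursively. Let $P_i^0$ be the partition induced by $I_i^0$. Let $Y^k$ be the set of maps $y:\Omega\to X$ such that, for every $i$, the coordinate $y_i$ is constant on each cell of $P_i^k$. Two states $\omega,\omega'$ share a cell of $P_i^{k+1}$ if they share a cell of $P_i^k$ and

$$I_i(\omega,y(\omega))=I_i(\omega',y(\omega'))\quad\text{for all }y\in Y^k.$$

The partitions stop changing at some $k^*\le n|\Omega|$. Put $P_i=P_i^{k^*}$ and $Y=Y^{k^*}$. The elements of $Y$ are called *plans*. The *exploration sequence* lists all elements of $Y^0$, then all elements of $Y^1$, and so on through $Y^{k^*}$.

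**Lemma 2.3**

*(i) For every strategy profile and every stage $t$, the map assigning to each state the action profile played at stage $t$ in that state is a plan.*

*(ii) Let $y^1,y^2,\dots$ be a sequence of plans beginning with the exploration sequence. Suppose that $I_j^0(\beta)=I_j^0(\beta')$ and $I_j(\beta,y^m(\beta))=I_j(\beta',y^m(\beta'))$ for all $m<t$. Then $y_j^t(\beta)=y_j^t(\beta')$.*

**Proof:** (i) We show by induction that each player $i$'s private history is constant on the cells of $P_i$. This holds initially. If it holds before stage $t$, the actions at stage $t$ form a plan. Since the partitions have stopped changing, the resulting signal of $i$ is also constant on the cells of $P_i$.

(ii) Let $t$ fall in the listing of $Y^k$, taking $k=k^*$ if exploration is over. The states $\beta$ and $\beta'$ give $j$ the same signals under all of $Y^0,\dots,Y^{k-1}$, so they share a cell of $P_j^k$. Since $y^t\in Y^k$, the claim follows. □

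### 2.4 What a Deviator Can Hide

A *scenario* $\sigma=(i,\omega,C,(\beta_j)_{j\in C})$ consists of:

- a deviator $i$ and a true state $\omega$;
- a set $C\subseteq N\setminus\{i\}$ of *calm* players;
- for each $j\in C$, a state $\beta_j$ with $I_j^0(\beta_j)=I_j^0(\omega)$.

A calm player $j$ behaves as if the state were $\beta_j$ and nobody had deviated. The remaining players, $A=N\setminus(C\cup\{i\})$, are *alarmed*.

For a plan $y$, actions $a\in X_A=\prod_{j\in A}X_j$, and $b\in X_i$, let $x_\sigma(y,a,b)$ be the profile in which $i$ plays $b$, the alarmed players play $a$, and each $j\in C$ plays $y_j(\beta_j)$. The actions that give every calm player the signal she expects are

$$B_\sigma(y,a)=\{b\in X_i:\ I_j(\omega,x_\sigma(y,a,b))=I_j(\beta_j,y(\beta_j))\text{ for all }j\in C\}.$$

The scenario is *sustainable* if $B_\sigma(y,a)\neq\emptyset$ for all $y\in Y$ and $a\in X_A$. As usual, $X_\emptyset$ is a single point. Note that every scenario with $C=\emptyset$ is sustainable. For a sustainable scenario define

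$$d_\sigma(y)=\min_{a\in X_A}\ \max_{b\in B_\sigma(y,a)}u_i(\omega,x_\sigma(y,a,b)).\tag{1}$$

Finally, let $u(y)\in\mathbb R^{N\times\Omega}$ have coordinates $u_j(\omega',y(\omega'))$. We extend $u$ and $d_\sigma$ linearly to distributions $\mu\in\Delta(Y)$.

## 3 THE PAYOFFS OF ROBUST LEARNING EQUILIBRIA

Let $Z$ be the set of vectors $z\in\mathbb R^{N\times\Omega}$ such that, for every sustainable scenario $\sigma$ with deviator $i$ and true state $\omega$, there is $\mu_\sigma\in\Delta(Y)$ satisfying

$$u(\mu_\sigma)\ge z\ \text{ in every coordinate},\qquad d_\sigma(\mu_\sigma)\le z_i(\omega).\tag{2}$$

This is a finite system of linear inequalities in $z$ and the distributions $\mu_\sigma$. Our main results are as follows.

**Theorem 3.1** *The payoff of every learning equilibrium belongs to $Z$.*

**Theorem 3.2** *Every $z\in Z$ is the payoff of a fully robust learning equilibrium. Its payoff remains $z$ after any finite sequence of mistakes and under any failure pattern.*

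**Theorem 3.3** *For every fixed $n\ge2$, deciding whether a game, given by its tables of signals and rational payoffs, has a fully robust learning equilibrium is NP-complete. With a single state the problem is solvable in polynomial time.*

The first two theorems give:

**Corollary 3.4** *Learning equilibria, robust learning equilibria, and fully robust learning equilibria have the same set of payoffs, namely the (possibly empty) polytope $Z$.*

Fix $z\in Z$ and distributions $\mu_\sigma$ as in (2). We next describe the algorithm used in Theorem 3.2. Its players never try to agree on who deviated, what the state is, or who else has noticed. They punish every scenario in turn. The idea that lower limits allow different incentive constraints to be met on different, rapidly growing intervals goes back to Lehrer (1989).

A sequence of plans *tracks* $\mu$ if, in every prefix of length $m$, the number of occurrences of each $y$ is within $|Y|$ of $m\mu(y)$. To obtain one, choose at step $m$ a plan that has so far occurred fewer than $m\mu(y)$ times. No count then exceeds its target by more than 1, and the discrepancies sum to zero.

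**The Alarm Algorithm:**

The players share a fixed *script* $(y^t,a^t)_{t\ge1}$, with $y^t\in Y$ and $a^t\in X$. The script is an infinite sequence of *blocks*. Each block consists of the exploration sequence, with arbitrary $a^t$, followed by $n$ *rounds*. Each round consists of:

- A *test*, with one stage for every pair $(y,a)\in Y\times X$.
- One *epoch* for every sustainable scenario $\sigma$. An epoch that begins after stage $t$ lasts $t^2$ stages. Its plans track $\mu_\sigma$. At each of its stages, the scripted actions of the players alarmed in $\sigma$ attain the minimum in (1) for the current plan. The other scripted actions are arbitrary.

Player $j$ maintains a set $K_j$ of candidate states.

- At the start of each block, she resets $K_j$ to the set of states consistent with her initial signal.
- At stage $t$, if $K_j\ne\emptyset$ she plays $y_j^t(\beta)$ for $\beta\in K_j$. If $K_j=\emptyset$ she plays $a_j^t$.
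- After stage $t$, she deletes from $K_j$ every $\beta$ for which $I_j(\beta,y^t(\beta))$ differs from the signal she received.

By Lemma 2.3(ii), her action does not depend on the choice of $\beta\in K_j$. It depends only on her initial signal, the stage number, and her signals in the current block.

Two examples illustrate condition (2).

**Example 3.5** *There is one state. The players are the vertices of a connected graph. Each has at least two actions and observes exactly the actions of her neighbors.*

*In a sustainable scenario no calm player has an alarmed neighbor. Hence, if $C\neq\emptyset$, some calm player is a neighbor of the deviator $i$, who must therefore play $y_i$. Taking $a=y_A$ gives $d_\sigma(y)\le u_i(y)$. If $C=\emptyset$, then $d_\sigma$ is the pure minmax value of $i$. So every feasible vector that gives each player at least her pure minmax value is a fully robust equilibrium payoff.*

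**Example 3.6** *The states are $0,1,2$, and actions are observed. Only player 1 knows the state, and her actions are two costless messages. Player 2 chooses among $c_0,c_1,c_2$. He earns 1 for $c_1$ or $c_2$ at state 0, and for $c_0$ at the other states. Player 1 earns 1 when $c_k$ is played at state $k\in\{1,2\}$. All other payoffs are 0.*

*The vector $z_1\equiv0$, $z_2\equiv1$ is in $Z$. Against player 1 at state $k\in\{1,2\}$, use a plan prescribing $c_{3-k}$ at state 0 and $c_0$ elsewhere. Either of these plans serves for the remaining scenarios.*

*However, no learning equilibrium has convergent action frequencies. In any learning equilibrium player 2 must earn 1 at every state, so player 1 earns 0. Player 1 can always behave as at state 0. Hence at state 0 both $c_1$ and $c_2$ have lower frequency 0, although their frequencies sum to 1 in the limit. The dependence of $\mu_\sigma$ on $\sigma$ in (2) is therefore needed.*

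**Proof of Theorem 3.1:** Let $f$ be a learning equilibrium with payoff $z$, and let $y^1,y^2,\dots$ be the plans it generates, as in Lemma 2.3(i). Fix a sustainable scenario $\sigma=(i,\omega,C,(\beta_j))$.

We construct a deviation at $\omega$ under which every $j\in C$ always has the private history that she has under $f$ at $\beta_j$. This holds before stage 1. If it holds before stage $t$, each $j\in C$ plays $y_j^t(\beta_j)$. Let $a^t\in X_A$ be whatever $f$ now prescribes to the players in $A$. By Observation 2.1, player $i$ may choose her best action in the nonempty set $B_\sigma(y^t,a^t)$. This preserves the induction hypothesis and earns at least $d_\sigma(y^t)$.

Let $\mu^T$ be the empirical distribution of $y^1,\dots,y^T$. Since the deviation is unprofitable,

$$\liminf_{T\to\infty} d_\sigma(\mu^T)\le z_i(\omega).$$

Choose a subsequence along which this lower limit is attained and $\mu^T$ converges, and call the limit $\mu_\sigma$. Then $d_\sigma(\mu_\sigma)\le z_i(\omega)$. Each coordinate of $z$ is the lower limit of the corresponding coordinate of $u(\mu^T)$, so $u(\mu_\sigma)\ge z$. □

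**Proof of Theorem 3.2:** Let $f$ be the profile of Alarm algorithms. Fix a failure pattern, a profile $\langle g,f\rangle_{T_0}$, and a state $\omega$. Call a block *clean* if it starts after $T_0$ and after the last failure. All but finitely many blocks are clean.

**Claim 1:** If nobody deviates, every player $i$ receives at least $z_i(\omega)$.

*Proof of Claim 1:* In a clean block, induction shows that $\omega$ remains in every $K_j$ and that $y^t(\omega)$ is played. By tracking and (2), the first $m$ stages of any epoch in such a block pay player $i$ at least $mz_i(\omega)-O(1)$. Each epoch at least doubles the elapsed time. Thus the first $T$ stages meet $O(\log T)$ epochs and contain $O(\log T)$ stages outside epochs. They pay at least $Tz_i(\omega)-O(\log T)$ in total. □

**Claim 2:** Whatever strategy player $i$ uses, she receives at most $z_i(\omega)$.

*Proof of Claim 2:* Consider a clean block. Each of the $n-1$ sets $K_j$, $j\ne i$, becomes empty at most once in it. There are $n$ rounds, so there is a round in which none of these sets changes from nonempty to empty.

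Let $C$ consist of the players $j\neq i$ whose sets are nonempty after the last update of this round, and choose $\beta_j$ in each of these sets. This defines a scenario $\sigma=(i,\omega,C,(\beta_j))$. Throughout the round, each $j\in C$ plays $y_j^t(\beta_j)$ and receives $I_j(\beta_j,y^t(\beta_j))$, while each $j\in A$ plays $a_j^t$. Consequently the deviator's action $b^t$ satisfies

$$b^t\in B_\sigma(y^t,a_A^t)\quad\text{at every stage }t\text{ of the round}.\tag{3}$$

The test runs through all pairs $(y,a)$, so (3) shows that $\sigma$ is sustainable. The same round therefore contains an epoch for $\sigma$. At each stage of that epoch, (3) and the choice of $a_A^t$ bound the deviator's payoff by $d_\sigma(y^t)$.

Suppose the epoch begins after stage $t_0$. By tracking and (2), her total payoff from stage 1 to the end of the epoch is at most $t_0^2z_i(\omega)+O(t_0)$. Her average at stage $t_0+t_0^2$ is thus at most $z_i(\omega)+O(1/t_0)$. This happens in every clean block, so the lower limit of her averages is at most $z_i(\omega)$. □

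Claim 2 applies also when $i$ does not deviate. Hence $\langle g,f\rangle_{T_0}$ has payoff exactly $z$ and is a learning equilibrium. □

**Proof of Theorem 3.3:** By Corollary 3.4, the problem is to decide whether $Z\neq\emptyset$.

An assignment of action profiles to some of the states extends to an element of $Y^k$ exactly when it gives each player $i$ equal actions at states in the same cell of $P_i^k$. Each refinement step in Section 2.3 can therefore be carried out by examining pairs of states and pairs of action profiles.

There are at most $n|\Omega|(|\Omega|+1)^{n-1}$ scenarios. The set $B_\sigma(y,a)$ depends on $y$ only through its values at the at most $n-1$ states $\beta_j$. Hence the sustainable scenarios can be listed in polynomial time. By Carathéodory's theorem, each $\mu_\sigma$ may be taken to have at most $n|\Omega|+2$ plans in its support. Once these supports are guessed, (2) is a linear program of polynomial size. This proves membership in NP. With one state, $Y=X$ and no guessing is needed.

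For hardness we reduce from graph 3-coloring, using two players and $n-2$ dummies. The states are the pairs $(v,w)$ of equal or adjacent vertices. Player 1 is told $v$, player 2 is told $w$, and later signals are constant. Each names one of three colors. Both earn 1 if $v=w$ and the colors agree, or if $v\ne w$ and they differ. Otherwise both earn 0.

Playing a proper coloring forever is a learning equilibrium. Conversely, by Observation 2.1 every learning equilibrium pays 1 at every state. At each state the stages paying 0 then have density zero, so some stage pays 1 at all states. The actions at that stage form a proper coloring. □

## 4 Efficiency and Decidability

Under the Alarm algorithm a deviator's average payoff falls to about $z_i(\omega)$ or below infinitely often, but it may be higher in between. An organizer who faces impatient agents will want more. Call $f$ a *uniform learning equilibrium* with payoff $z$ if, for all $i$ and $\omega$,

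$$\lim_{T\to\infty}\gamma_i^T(\omega,f)=z_i(\omega)\quad\text{and}\quad\limsup_{T\to\infty}\ \max_{g_i}\gamma_i^T(\omega,g_i,f_{-i})\le z_i(\omega).$$

Robustness is again free. Restart $f$ in blocks of lengths $1,2,3,\dots$, retaining only the initial signals. By stationarity, a clean block of length $k$ pays $kz_i(\omega)+o(k)$ without deviations, and at most $kz_i(\omega)+o(k)$ to a deviator. The restarted profile is therefore uniform and fully robust.

Uniformity itself is not free: the game of Example 3.6 has no uniform learning equilibrium.

For two players, let $i$ be the deviator and $j$ her opponent. For $\emptyset\neq W\subseteq\Omega$ and $a\in X_j$, put

$$S(W,a)=\bigcap_{\omega\in W}\{I_j(\omega,(b,a)):b\in X_i\}.$$

Call $W$ *opaque to $j$* if $I_j^0$ is constant on $W$ and $S(W,a)\neq\emptyset$ for every $a$. For $s\in S(W,a)$, define $r(a,s)\in\mathbb R^W$ by

$$r_\omega(a,s)=\max\{u_i(\omega,(b,a)):I_j(\omega,(b,a))=s\}-z_i(\omega).$$

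**Theorem 4.1** *With two players, $z$ is the payoff of a uniform learning equilibrium if and only if the following linear conditions hold.*

*(a) There is a single $\mu\in\Delta(Y)$ such that $u(\mu)=z$ and (2) holds with $\mu_\sigma=\mu$ for every sustainable $\sigma$.*

*(b) For each player $j$, each $W$ opaque to $j$, and each selection $s(a)\in S(W,a)$, $a\in X_j$, there is $\nu\in\Delta(X_j)$ with $\sum_a\nu(a)\,r(a,s(a))\le0$ in every coordinate.*

*In that case there is such an equilibrium in which any deviation gains $O(\sqrt T)$ in total over $T$ stages.*

**Theorem 4.2** *It is undecidable whether a three-player game has a uniform learning equilibrium. This holds even for games with six states, no initial information, and payoffs in $\{-1,0,1\}$ that are known to have a fully robust learning equilibrium.*

The punishment in Theorem 4.1 uses the approachability argument of Blackwell (1956), as do Hörner & Lovo (2009) for observable actions. Theorem 4.2 is related to undecidability results for players with incomparable information (Pnueli & Rosner (1990); Berwanger & Ramanujam (2017); Bouyer (2018)). Those results use a changing state or a temporal winning condition. Here the state is fixed, and payoffs and signals have no memory.

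**Proof of Theorem 4.1:** Let $f$ be a uniform learning equilibrium with payoff $z$. The deviations in the proof of Theorem 3.1 now give $\limsup_T d_\sigma(\mu^T)\le z_i(\omega)$. Hence any limit point of $\mu^T$ satisfies (a).

For (b), at each $\omega\in W$ let $i$ answer each action $a$ of $j$ with her best action producing the signal $s(a)$. Player $j$ then plays the same sequence of actions at all states in $W$. Any limit point $\nu$ of its empirical distributions satisfies (b).

Conversely, assume (a) and (b). Use a single infinite block, consisting of the exploration sequence followed by plans tracking $\mu$. Each player $j$ maintains $K_j$ and follows the plans as long as $K_j\ne\emptyset$. Without deviations, the total payoff over $T$ stages is $Tz+O(1)$.

Suppose that $i$ deviates at $\omega$, and that $\beta\in K_j$ after stage $t$. If exploration is over, every plan has been tried, so the scenario $(i,\omega,\{j\},\beta)$ is sustainable. By (a), the deviator has earned at most $tz_i(\omega)+O(1)$. This bound is trivial if exploration is not over.

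Once $K_j$ is empty, player $j$ maintains a different set $W$. It consists of the states consistent with her initial signal at which each of her subsequent action–signal pairs is possible for some action of $i$. This set contains $\omega$ and only shrinks. If $W$ is not opaque, she plays an action with $S(W,a)=\emptyset$, and $W$ shrinks strictly.

If $W$ is opaque, let $R\in\mathbb R^W$ be the sum of the vectors $r(a,s)$ over the stages since $W$ took its present value, and let $R^+$ be its positive part. She plays an action $a$ such that

$$R^+\cdot r(a,s)\le0\quad\text{for all }s\in S(W,a).$$

Such an action exists, since otherwise a violating signal $s(a)$ for each $a$ would contradict (b). At a stage that leaves $W$ unchanged, the signal $s$ lies in $S(W,a)$, and

$$\|(R+r(a,s))^+\|^2\le\|R^++r(a,s)\|^2\le\|R^+\|^2+\|r(a,s)\|^2.$$

Thus $R_\omega\le O(\sqrt m)$ after $m$ such stages. The coordinate $R_\omega$ bounds the deviator's total excess over $z_i(\omega)$ in these stages. Since $W$ changes fewer than $|\Omega|$ times, her total gain is $O(\sqrt T)$. □

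**Proof of Theorem 4.2:** A *tile system* is a finite set $\mathcal T$ with relations $H,V\subseteq\mathcal T^2$ and an element $\tau_0\in\mathcal T$. A *tiling* is a map $\tau^*:\{0,1,\dots\}^2\to\mathcal T$ with $\tau^*(0,0)=\tau_0$ and

$$(\tau^*(k,l),\tau^*(k+1,l))\in H,\qquad(\tau^*(k,l),\tau^*(k,l+1))\in V$$

for all $k,l$. Berger (1966) proved that it is undecidable whether a given set of tiles can tile the whole plane. By compactness, the plane can be tiled exactly when the quadrant can be tiled for some choice of $\tau_0$. So the existence of a tiling in our sense is undecidable too. Also by compactness, if there is no tiling, then some square $\{0,\dots,D\}^2$ has none.

*The game.* Add a blank tile $\square$, and add the pair $(\square,\square)$ to both $H$ and $V$. The actions are as follows.

- Player 1 chooses a triple $(\tau,\tau',\tau'')$. Here $\tau$ is a tile, $\tau'$ is either a refusal $\bot$ or a tile with $(\tau,\tau')\in H$, and $\tau''$ is either $\bot$ or a tile with $(\tau,\tau'')\in V$.
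- Player 2 chooses a tile $\theta$ and a bit $\rho$.
- Player 3 chooses four bits $(p,p',q,q')$ and observes nothing.

Each stage has a loss $\ell\in\{0,1\}$, and the payoffs are $(-\ell,0,\ell)$.

| State | Signal of player 1 | Signal of player 2 | $\ell=0$ exactly when |
|---|---|---|---|
| origin | $(1,p',1,q')$ | $(1,1)$ | $\tau=\tau_0$ |
| center | $(p,p',q,q')$ | $(p,q)$ | $\tau=\theta$ |
| east | $(p,p',q,q')$ | $(p',q)$ | $\tau'\in\{\theta,\bot\}$ |
| north | $(p,p',q,q')$ | $(p,q')$ | $\tau''\in\{\theta,\bot\}$ |
| relay 1 | $(p,\rho,q,q')$ | $p$ | $\tau'\ne\bot$ |
| relay 2 | $(p,p',q,\rho)$ | $q$ | $\tau''\ne\bot$ |

Given the state and $\theta$, player 1 can always avoid a loss by playing one of $(\tau_0,\bot,\bot)$, $(\theta,\bot,\bot)$, and $(\square,\square,\square)$.

**Claim 3:** If there is a tiling, there is a uniform learning equilibrium.

*Proof of Claim 3:* The *index* of a stream of bits is the number of zeros before its first 1, possibly $\infty$. Put

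$$\tau_t(k,l)=\begin{cases}\tau^*(k,l)&\text{if }\max(k,l)\le t-2,\\ \square&\text{otherwise.}\end{cases}$$

This tile is determined by the first $t-1$ bits of two streams with indices $k$ and $l$.

At stage 1, player 2 plays $(\square,0)$. If her signals are pairs, forming streams with indices $k,l$, she names $\tau_t(k,l)$ at stage $t$. If they are single bits, she sets $\rho$ equal to her previous signal. Her remaining choices, and those of player 3, are arbitrary.

Let $k,k',l,l'$ be the indices of the streams seen by player 1. She plays $(\tau_t(k,l),\tau_t(k',l),\tau_t(k,l'))$, replacing the second or third entry by $\bot$ if it violates $H$ or $V$, respectively.

Whatever player 3 does, there is no loss at center, east, or north. At origin, $k=l=0$, so there is a loss only at stage 1. At relay 1, $k'=k+1$, with $\infty+1=\infty$. A loss then requires $\max(k,l)\le t-2<\max(k+1,l)$, which forces $t=k+2$. Relay 2 is symmetric. The total loss is therefore at most 1 at every state. Players 1 and 2 never earn more than 0, so the profile is a uniform learning equilibrium with payoff 0. □

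**Claim 4:** If there is no tiling, there is no uniform learning equilibrium.

*Proof of Claim 4:* Suppose that $f$ is one, with payoff $z$. By Observation 2.1, player 1 can avoid all losses at any given state. Hence $z_1\equiv0$ and $z_3\equiv0$.

Define streams $\xi_0,\xi_1,\dots$ as follows. The stream $\xi_0$ is constantly 1, and $\xi_{k+1}$ is the sequence of bits $\rho$ chosen by $f_2$ when her signals are the single bits of $\xi_k$. Let $g^{kl}$ be the strategy of player 3 that plays the four streams $(\xi_k,\xi_{k+1},\xi_l,\xi_{l+1})$.

Under $g^{kl}$, player 1 sees exactly these four streams at each of the five states other than origin. At the relay states this follows from the definition of the streams. If $k=l=0$, she sees them at origin too. Her actions are therefore the same at all these states.

Choose $D$ such that $\{0,\dots,D\}^2$ has no tiling. Consider the following $M=5(D+1)^2+1$ plays: the deviations $g^{kl}$, $0\le k,l\le D$, at the five states other than origin, and $g^{00}$ at origin. Suppose that none of them has a loss at stage $t$. Let $\theta(k,l)$ be the tile named by $f_2$ at stage $t$ when her signals are the pairs from $(\xi_k,\xi_l)$.

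The relay states show that player 1 makes no refusal under $g^{kl}$. The states center, east, and north then show that her action is

$$(\theta(k,l),\ \theta(k+1,l),\ \theta(k,l+1)).$$

So $\theta$ respects $H$ and $V$ on the square. The state origin gives $\theta(0,0)=\tau_0$. Since $\square$ is compatible only with itself, it does not occur in the square. Thus $\theta$ tiles the square, a contradiction.

At every stage, therefore, one of the $M$ plays has a loss. For every $T$, one of them gives player 3 an average of at least $1/M$. This contradicts uniformity. □

**Claim 5:** For every tile system, the game has a fully robust learning equilibrium.

*Proof of Claim 5:* By Corollary 3.4, it suffices to find a learning equilibrium. Player 3 always plays $(0,0,0,0)$. Player 2 always plays $\rho=1$. From stage 2 on, she names $\tau_0$ if her first signal was $(1,1)$, and $\square$ otherwise. From stage 2 on, player 1 acts according to her first signal:

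- After $(1,0,1,0)$ she plays $(\tau_0,\bot,\bot)$.
- After $(0,0,0,0)$, $(0,1,0,0)$, or $(0,0,0,1)$ she plays $(\square,\square,\square)$.
- After any other signal she cycles through the states consistent with it, in epochs that grow as in the Alarm algorithm. In each epoch she plays an action that has no loss at the corresponding state. She can do so because that state and her first signal determine $\theta$.

In the first two cases there is no loss after stage 1 at any state consistent with the signal. These are the only cases that arise without a deviation. In the third case the average loss has lower limit 0. So all payoffs are 0, and no player can obtain more. □

Claims 3–5 prove the theorem. □

In Claim 3 no deviation ever gains more than 1 in total. Existence therefore remains undecidable if one also demands a polynomial rate of convergence, in the spirit of Brafman & Tennenholtz (2004).

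Our characterizations rely on pure strategies and deterministic signals, and we make no claim about randomized algorithms. Our algorithms also use the stage number, as does the MaxBid algorithm of Ashlagi et al. Failures of this common clock lie outside their definition of robustness and outside our results.
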